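# POSITIVE BOUNDED MARKOVIAN DECISION PROCESSES WITH NONEXPANSIVE RECURSIVE REWARD FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper concerns Markovian decision processes whose reward is defined by a nonlinear recursion, and the existence of nearly optimal stationary policies when the recursion is not a contraction.

A process is given by a Borel set $S$ of states, a Borel set $A$ of actions, a law of motion $q$, a recursive reward function $g$ and a bounded terminal reward $v_0$. If the action $a$ is taken at the state $s$, and the future is worth $u(s')$ at the next state $s'$, then the present is worth

$$T_au(s)=\int_S g(s,a,s',u(s'))\,q(ds'|s,a).$$

The return $I(\pi)$ of a policy $\pi$ is obtained by starting from $v_0$, applying this recursion over $n$ stages, and letting $n\to\infty$. We write $v^*=\sup_\pi I(\pi)$.

Furukawa and Iwamoto [1, Theorem 6.5] assumed that the operators $T_a$ are monotone and have a Lipschitz coefficient $K<1$ in the supremum norm. They proved that a $(p,\varepsilon)$-optimal stationary policy exists for every initial distribution $p$ and every $\varepsilon>0$. We extend this to $K=1$ for positive bounded processes. *If the operators $T_a$ are monotone and nonexpansive, if $T_av_0\ge v_0$ for all $a$, and if the returns are uniformly bounded, then for every $p$ and every $\varepsilon>0$ there is a non-randomized Borel stationary policy $f^{(\infty)}$ with*

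$$p\{I(f^{(\infty)})\ge v^*-\varepsilon\}=1 .$$

When $S$ is countable, one stationary policy is therefore $\varepsilon$-optimal at all states. No convexity or concavity of $g$ is required, and no compactness or continuity in the state or the action. For $K<1$ the last two hypotheses hold automatically with a suitable $v_0$, so the existence theorem of [1] is a special case. The statement becomes false if any coefficient $K>1$ is allowed.

The closest earlier results without discounting concern Blackwell's positive dynamic programming [3], where $g(s,a,s',x)=r(s,a,s')+x$ with $r\ge0$. There the conclusion is due to Ornstein [4] for countable $S$ and to Frid [5] for Borel $S$. For nonlinear recursions which are positive in the above sense, Bertsekas [6] established the optimality equation and the convergence of successive approximations. Existence theorems for stationary policies have been obtained under various substitutes for contraction. Bäuerle, Jaśkiewicz and Nowak [7] use a nonlinear discount function which strictly shortens distances, together with compactness and continuity conditions. Peng, Stachurski and Yeh [8] use a dominating operator of spectral radius less than one, and Peng, Stachurski and Yang [9] use global stability of every policy operator; both also assume that one-stage maxima are attained. These authors obtain exactly optimal policies. Under our hypotheses a policy operator may have many fixed points, and optimal stationary policies need not exist. To our knowledge, the theorem of Ornstein and Frid has not previously been extended to arbitrary monotone nonexpansive $g$. For arbitrary monotone nonexpansive *operators* the extension is false, by the stochastic games of Nowak and Raghavan [10] and of Kiefer, Mayr, Shirmohammadi and Totzke [11].

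We borrow generated policies from Blackwell [2]. From Ornstein [4] we borrow the idea of fixing a policy on an increasing sequence of sets, with summable errors. Ornstein's argument relies on the fact that a nearly optimal policy seldom reaches states at which it is far from optimal. This fails for nonlinear $g$ (Example 7), and the main new step is the alternative which replaces it, Lemma 5.3.

Section 2 collects notation. Section 3 states the decision problem and the assumptions, with examples. In Section 4 we dominate the increments of $T_a$ by a probability kernel and reduce the problem to countably many decision functions. Section 5 proves a selection theorem for nonnegative kernels. From it we derive the main result, Theorem 6.1, in Section 6, together with a version for returns bounded by a weight function. Section 7 contains counterexamples.

## 2. Probabilistic notation and tools.

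A *Borel set* is a Borel subset of a Polish space. For a non-empty Borel set $X$, we write $P(X)$ for the probabilities on $X$ and $M(X)$ for the bounded real Borel functions on $X$, with the supremum norm $\|\cdot\|$. Inequalities between functions are pointwise, and $u^+=\max\{u,0\}$. The integral of $u$ with respect to a measure $\mu$ is written $\mu u$.

A *kernel* $N$ from $X$ to $Y$ assigns to each $x\in X$ a finite nonnegative measure $N(\cdot|x)$ on $Y$, depending on $x$ in a Borel way. We put $Nu(x)=\int u(y)N(dy|x)$.

A real function $u$ is *upper semianalytic* if $\{u>c\}$ is analytic for every real $c$. Such functions are universally measurable. We use the following standard facts.

LEMMA 2.1 ([12, Propositions 7.47, 7.48, 7.50 and Lemma 7.27]). *Let $X,Y$ be non-empty Borel sets and let $u$ be upper semianalytic on $X\times Y$.*

(a) *If $N$ is a probability kernel from $X$ to $Y$ and each $u(x,\cdot)$ is $N(\cdot|x)$-integrable, then $x\mapsto\int u(x,y)N(dy|x)$ is upper semianalytic.*

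(b) *If $u$ is bounded, then $\bar u(x)=\sup_yu(x,y)$ is upper semianalytic. For $p\in P(X)$ and $\varepsilon>0$ there is a Borel map $f:X\to Y$ with $u(x,f(x))\ge\bar u(x)-\varepsilon$ for $p$-almost every $x$.*

## 3. The decision problem.

Let $S,A$ be non-empty Borel sets, $q$ a probability kernel from $S\times A$ to $S$, $g$ a real Borel function on $S\times A\times S\times\mathbb R$, and $v_0\in M(S)$. We require that, for each $u\in M(S)$, the integral defining $T_au(s)$ converge absolutely and that $T_au(s)$ be bounded in $(s,a)$. A *decision function* is a Borel map $f:S\to A$, and we put $T_fu(s)=T_{f(s)}u(s)$.

ASSUMPTION (I). If $u,u'\in M(S)$ and $u\le u'$, then $T_au\le T_au'$ for all $a$.

ASSUMPTION (II). $\|T_au-T_au'\|\le\|u-u'\|$ for all $u,u'\in M(S)$ and all $a$.

These are the monotonicity and the Lipschitz condition of [1] for a stationary $g$, with coefficient one.

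A *policy* $\pi=\{\pi_1,\pi_2,\dots\}$ is a sequence of probability kernels, where $\pi_m$ chooses an action given the history $h_m=(s_1,a_1,\dots,s_m)$. A *Markov* policy is a sequence $\{f_1,f_2,\dots\}$ of decision functions. A *stationary* policy is one of the form $f^{(\infty)}=\{f,f,\dots\}$.

The $n$-stage return of $\pi$ is $I_n(\pi)=J_1$, where $J_{n+1}(h_{n+1})=v_0(s_{n+1})$ and

$$J_m(h_m)=\int_A\int_S g\big(s_m,a,s',J_{m+1}(h_m,a,s')\big)\,q(ds'|s_m,a)\,\pi_m(da|h_m) \tag{3.1}$$

for $m=n,\dots,1$. By (II) and induction, each $J_m$ is a bounded Borel function. For a Markov policy, $I_n(\pi)=T_{f_1}\cdots T_{f_n}v_0$.

ASSUMPTION (III). $T_av_0\ge v_0$ for all $a$.

ASSUMPTION (IV). $\sup_{\pi,n}\|I_n(\pi)\|<\infty$.

By (I) and (III), $I_n(\pi)$ increases with $n$. We put

$$I(\pi)=\lim_{n\to\infty}I_n(\pi),\qquad v^*=\sup_\pi I(\pi).$$

Thus $v_0\le I(\pi)\le v^*$, and $v^*$ is bounded by (IV). Theorem 4.1 will show that $v^*$ is universally measurable.

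A policy $\pi$ is *$\varepsilon$-optimal* if $I(\pi)\ge v^*-\varepsilon$ everywhere. For $p\in P(S)$, it is *strongly $(p,\varepsilon)$-optimal* if this inequality holds $p$-almost everywhere. The latter property implies $(p,\varepsilon)$-optimality in the sense of [1], namely $p\{I(\pi)\ge I(\pi')-\varepsilon\}=1$ for every $\pi'$.

In the following examples $r\in M(S\times A\times S)$, and $x$ denotes the last argument of $g$.

EXAMPLE 1. (Contractive process) Suppose that (I) holds and that $\|T_au-T_au'\|\le K\|u-u'\|$ with $K<1$. Put $b=\sup_a\|T_a0\|/(1-K)$. Every $T_a$ maps the ball of radius $b$ into itself, so (III) and (IV) hold with $v_0=-b$.

Replacing $J_{n+1}$ in (3.1) by any uniformly bounded terminal functions changes $J_1$ by $O(K^n)$. By the recursive relations of [1], our $I(\pi)$ is therefore the return considered there. Hence every process treated in Section 6 of [1] satisfies (I)–(IV).

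EXAMPLE 2. (Nonlinear discounting) Let $g=r+\gamma(x)$ and $v_0=0$, where $r\ge0$ and $\gamma$ is nondecreasing and $1$-Lipschitz with $\gamma(0)=0$. Then (I)–(III) hold, and (IV) holds, for instance, if $\|r\|+\gamma(c)\le c$ for some $c\ge0$. The function $\gamma$ may have slope one on whole intervals. The choice $\gamma(x)=x$ gives positive dynamic programming.

EXAMPLE 3. (Process stopped by an opponent) Let $g=r+\min\{x,c(s')\}$ and $v_0=0$, where $r\ge0$ and $0\le c\in M(S)$. After each move an opponent may end the process by paying $c(s')$. All four assumptions hold.

EXAMPLE 4. (Doubly truncated process) Let $g=\max\{0,\min\{r+x,c\}\}$ and $v_0=0$, where $c>0$ is constant and $r$ may take either sign. All four assumptions hold, and $g$ is neither convex nor concave in $x$.

## 4. Domination by a kernel and generated policies.

Assumptions (I)–(IV) are in force in this section. The first lemma draws from the integral form of $T_a$ an inequality stronger than (I) and (II).

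LEMMA 4.1. *Without changing $T_au$ for any $u\in M(S)$, we can replace $g$ by a Borel function which is continuous and nondecreasing in its last argument. After this replacement there is a probability kernel $Q$ from $S\times A$ to $S$, with $Q(\cdot|s,a)\ll q(\cdot|s,a)$, such that*

$$T_au(s)-T_au'(s)\le\int_S(u-u')^+\,dQ(\cdot|s,a) \tag{4.1}$$

*for all $s,a$ and all bounded universally measurable $u,u'$.*

PROOF. For integers $n\ge0$ and $i$, put

$$\Delta_{n,i}(s,a,s')=2^n\big[g(s,a,s',(i+1)2^{-n})-g(s,a,s',i2^{-n})\big],\qquad L_n=\sup_i\Delta_{n,i}.$$

Since $\Delta_{n,i}$ is the mean of $\Delta_{n+1,2i}$ and $\Delta_{n+1,2i+1}$, the functions $L_n$ increase to a Borel function $L\le\infty$.

Fix $(s,a)$. Apply (I) to the functions $i2^{-n}$ and $(i+1_E)2^{-n}$, where $E=\{s':\Delta_{n,i}(s,a,s')<0\}$. This shows that $q(E|s,a)=0$.

Next let $i(\cdot)$ be a bounded integer-valued Borel function. Applying (II) to $i(\cdot)2^{-n}$ and $(i(\cdot)+1)2^{-n}$ gives

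$$\int\Delta_{n,i(s')}(s,a,s')\,q(ds'|s,a)\le1 .$$

Choose $i(s')$ to maximize the integrand over $|i|\le m$. Letting $m\to\infty$ and then $n\to\infty$, we obtain

$$\ell(s,a):=\int L(s,a,s')\,q(ds'|s,a)\le1 .$$

Let $Z$ be the Borel set of triples $(s,a,s')$ at which $L=\infty$ or some $\Delta_{n,i}<0$. Its section at $(s,a)$ is $q(\cdot|s,a)$-null. On $Z$ redefine $g$ and $L$ to be zero. Off $Z$ replace $g(s,a,s',x)$ by $\lim_ng(s,a,s',\lfloor2^nx\rfloor2^{-n})$. The new function is Borel and satisfies

$$0\le g(s,a,s',x)-g(s,a,s',y)\le L(s,a,s')(x-y)\qquad(x\ge y).$$

The old and new operators agree on Borel functions with finitely many dyadic values. Both are nonexpansive, so they agree on $M(S)$. Finally, (4.1) holds with

$$Q(ds'|s,a)=\big[L(s,a,s')+1-\ell(s,a)\big]\,q(ds'|s,a).\qquad\square$$

From now on $g$ is the modified function; the returns are unaffected. By (4.1) and bounded convergence, $T_au_n\uparrow T_au$ whenever $u_n\uparrow u$ boundedly. In particular,

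$$I(f^{(\infty)})=T_fI(f^{(\infty)}). \tag{4.2}$$

The rest of this section follows the standard arguments of [2], [6] and [12]. Let $\pi=\{f_1,f_2,\dots\}$ be a Markov policy. A decision function is *$\pi$-generated* if it coincides with some $f_i$ on each set of a countable Borel partition of $S$. A Markov policy is $\pi$-generated if all its decision functions are. Put $U_\pi u=\sup_iT_{f_i}u$.

LEMMA 4.2. *The functions $U_\pi^nv_0$ increase to a function $w_\pi\in M(S)$, and $I(\pi')\le w_\pi\le v^*$ for every $\pi$-generated Markov policy $\pi'$.*

PROOF. Put $w_n=U_\pi^nv_0$. By (I) and (III) this sequence increases, and $I_n(\pi')\le w_n$. Given $\varepsilon>0$, let $f'_m(s)=f_i(s)$ for the least $i$ with $T_{f_i}w_{m-1}(s)\ge w_m(s)-\varepsilon$. By (I) and (II),

$$v^*\ge T_{f'_n}\cdots T_{f'_1}v_0\ge w_n-n\varepsilon .$$

Hence $w_n\le v^*$, and the assertions follow. $\square$

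THEOREM 4.1. (a) *The optimal return $v^*$ is the least bounded upper semianalytic solution $v\ge v_0$ of the optimality equation $v=\sup_aT_av$.*

(b) *For every $p\in P(S)$ there is a Markov policy $\pi$ with $w_\pi=v^*$ $p$-almost everywhere.*

PROOF. Put $Uu=\sup_aT_au$. Since $g$ is continuous and nondecreasing in its last argument,

$$\{g(s,a,s',u(s'))>c\}=\bigcup_{x\in\mathbb Q}\{u(s')>x\}\cap\{g(s,a,s',x)>c\}.$$

By Lemma 2.1, $U$ therefore maps bounded upper semianalytic functions to such functions. Put $v_n=U^nv_0$. This sequence increases, and backward induction in (3.1) gives $I_n(\pi)\le v_n$ for every policy $\pi$.

For a non-empty countable set $F$ of decision functions, put $U_Fu=\sup_{f\in F}T_fu$. Then $U_F^nv_0\le v_n$, and $U_F^nv_0$ increases with $F$. We claim that for each $n$ and $p$ there is an $F$ with $U_F^nv_0=v_n$ $p$-almost everywhere.

This is trivial for $n=0$. Suppose it holds for $n$ and all $p$. By Lemma 2.1(b), choose decision functions $f_i$ with $T_{f_i}v_n\ge v_{n+1}-1/i$ $p$-almost everywhere. Apply the induction hypothesis to

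$$p'=\sum_{i\ge1}2^{-i}\int q(\cdot|s,f_i(s))\,p(ds),$$

and adjoin all the $f_i$ to the resulting set. For the set $F$ so obtained, $U_F^nv_0=v_n$ $p'$-almost everywhere. Thus $T_{f_i}U_F^nv_0=T_{f_i}v_n$ $p$-almost everywhere for each $i$, which proves the claim for $n+1$.

Taking point masses for $p$ and using Lemma 4.2, we get $v_n\le v^*$ everywhere. Hence $v_n\uparrow v^*$, so $v^*$ is upper semianalytic and $Uv^*=\sup_a\sup_nT_av_n=v^*$. Any solution $v\ge v_0$ dominates every $v_n$. This proves (a). For (b), let $\pi$ enumerate the union of the sets $F$ belonging to $p$ and $n=1,2,\dots$. $\square$

## 5. A selection theorem for nonnegative kernels.

This section does not refer to the decision problem. Suppose that for each $j=1,2,\dots$ we are given a Borel set $D_j\subset S$, a kernel $N_j$ from $D_j$ to $S$, a Borel function $\chi_j:S\to[1,2]$ and a number $\beta_j\in(0,1)$, such that

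$$N_j\chi_j\le\beta_j\chi_j\ \text{ on }D_j,\qquad \chi_j=2\ \text{ off }D_j,\qquad \inf_j\chi_j=1\ \text{ on }S. \tag{5.1}$$

The total mass of $N_j(\cdot|s)$ is at most $2$, but it may exceed $1$. The sets $D_j$ cover $S$. A *selection* on a Borel set $C\subset S$ is a Borel map $k:C\to\{1,2,\dots\}$ with $s\in D_{k(s)}$ for all $s\in C$. Given a selection, we write $Nu(s)=N_{k(s)}u(s)$.

THEOREM 5.1. *Assume* (5.1). *For every $p\in P(S)$ there is a selection on $S$ such that every $z\in M(S)$ with $z\le\max\{1,Nz\}$ satisfies $z\le16$ $p$-almost everywhere.*

The selection will be built on an increasing sequence of sets.

DEFINITION 5.1. A *plan* is a triple $(C,k,\varphi)$, where $k$ is a selection on $C$ and $\varphi$ is a Borel function on $S$ such that, for some $\beta\in(0,1)$,

$$0<\inf\varphi,\qquad \varphi\le1,\qquad \varphi=1\ \text{ off }C,\qquad N\varphi\le\beta\varphi\ \text{ on }C. \tag{5.2}$$

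A plan $(C',k',\varphi')$ *extends* $(C,k,\varphi)$ if $C\subset C'$ and $k'=k$ on $C$. We keep the letters $k$ and $N$ for extensions.

Given a plan and a Borel set $E\subset C$, let $N_E$ be the kernel equal to $N$ at the points of $E$ and to zero elsewhere. Since $N_C^n\varphi\le\beta^n\varphi$ and $\inf\varphi>0$, the norms $\|N_C^n1\|$ tend to zero geometrically. We may therefore define a bounded function $\psi_C$, a finite measure $\mu_C$ concentrated on $S\setminus C$, and a number $m(C)$ by

$$\psi_C=\sum_{n\ge0}N_C^n1_{S\setminus C},\qquad \mu_Cu=\sum_{n\ge0}pN_C^n(u1_{S\setminus C}),\qquad m(C)=p\psi_C=\mu_C1 .$$

Thus $\psi_C=1$ off $C$ and $\psi_C=N\psi_C$ on $C$. The number $m(C)$ is the mass which, starting from $p$, eventually leaves $C$. Our aim is to make it small while $\varphi$ stays bounded away from zero.

LEMMA 5.1. *Let $(C,k,\varphi)$ be a plan, with $\beta$ as in* (5.2).

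(a) *If $z\in M(S)$, $z\le0$ off $C$, and $z\le\max\{0,Nz\}$ on $C$, then $z\le0$.*

(b) *$\psi_C\le\varphi$ on $S$, and $\psi_C\le\beta\varphi$ on $C$.*

(c) *If $(C',k,\varphi')$ is an extension, then $\psi_{C'}\le\psi_C$ and $m(C')=\mu_C\psi_{C'}$.*

PROOF. (a) The finite number $\kappa=\sup(z^+/\varphi)$ satisfies $\kappa\le\beta\kappa$, so it is zero.

(b) Apply (a) to $\psi_C-\varphi$. On $C$ we then have $\psi_C=N\psi_C\le N\varphi\le\beta\varphi$.

(c) By (b), $\psi_{C'}\le1$, so (a) applies to $\psi_{C'}-\psi_C$. For the second assertion, iterate the identity $\psi_{C'}=\psi_{C'}1_{S\setminus C}+N_C\psi_{C'}$ and integrate with respect to $p$. $\square$

LEMMA 5.2. *Let $(C,k,\varphi)$ be a plan, $1<t\le2$ and $\zeta>0$. There is an extension of the form $(B,k,u/t)$ such that*

$$\varphi\le u\le t\varphi,\qquad \mu_Cu\le m(C)+\zeta .$$

PROOF. For nonnegative $u\in M(S)$ and $n\ge1$, define

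$$H_nu(s)=\begin{cases}\max\big\{\varphi(s),\ (1+\tfrac1n)Nu(s)\big\},&s\in C,\\[4pt] \max\Big\{1,\ \min\big\{t,\ (1+\tfrac1n)\min\limits_{j\le n,\ s\in D_j}N_ju(s)\big\}\Big\},&s\notin C,\end{cases}$$

where an empty minimum is $+\infty$. The operators $H_n$ are monotone, and $\varphi\le H_{n+1}u\le H_nu$.

Choose $n_0$ with $(1+1/n_0)\beta\le1$, so that $H_{n_0}(t\varphi)\le t\varphi$. Put $u_{n_0}=t\varphi$ and $u_{n+1}=H_nu_n$ for $n\ge n_0$. By induction the sequence $u_n$ decreases. Its limit $z$ satisfies $\varphi\le z\le t\varphi$, and bounded convergence gives

$$z\le\max\{\varphi,Nz\}\ \text{ on }C,\qquad z\le\max\{1,N_jz\}\ \text{ on }D_j\setminus C\quad(j\ge1). \tag{5.3}$$

We show that $z=\varphi$. Put $\lambda=\sup(z/\varphi)$ and $\lambda'=\max\{1,\beta\lambda\}$. By (5.3), $z\le\lambda'\varphi$ on $C$. Fix $j$ and put $\kappa=\sup(z/\chi_j)$. Then

- on $C$ we have $z\le\lambda'\varphi\le\lambda'\chi_j$;
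- off $C\cup D_j$ we have $z\le t\le2=\chi_j$;
- on $D_j\setminus C$ we have $z\le\max\{1,\beta_j\kappa\}\chi_j$, by (5.1) and (5.3).

Hence $\kappa\le\max\{\lambda',\beta_j\kappa\}$, which forces $\kappa\le\lambda'$. Taking the infimum over $j$ gives $z\le\lambda'$. In particular $z\le\lambda'\varphi$ off $C$ as well. Thus $\lambda\le\max\{1,\beta\lambda\}$, so $\lambda\le1$ and $z=\varphi$.

Since $\mu_C\varphi=m(C)$, we can choose $n$ so that $u=u_n$ satisfies $\mu_Cu\le m(C)+\zeta$. Put $B=C\cup\{u<t\}$, so that $u=t$ off $B$. We have $H_nu\le u$. Therefore $(1+1/n)Nu\le u$ on $C$, and for each $s\in B\setminus C$ there is a $j\le n$ with $s\in D_j$ and $(1+1/n)N_ju(s)\le u(s)$. Let $k(s)$ be the least such $j$. Then $(B,k,u/t)$ is a plan, with the constant $n/(n+1)$ in (5.2). $\square$

This extension may divide $\varphi$ by $t$ on the whole space, and such losses must not be allowed to accumulate. The next lemma protects a given part $G$ of $C$. Either the loss on $G$ can be avoided altogether, or $m(C)$ decreases by a factor which does not depend on $t$.

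LEMMA 5.3. *Let $(C,k,\varphi)$ be a plan, $G\subset C$ a Borel set, and $0<\theta\le\alpha<1$. Suppose that*

$$\psi_C\le(1-\alpha)\varphi\quad\text{on }G. \tag{5.4}$$

*Then there is an extension $(C',k,\varphi')$ with $\varphi'\ge\varphi/(1+\theta)$ on $S$ for which at least one of the following holds:*

(i) $m(C')\le(1-\alpha/4)\,m(C)$;

(ii) $m(C')\le(1-\theta/4)\,m(C)$, *and $\varphi'=\varphi$ on $G$.*

PROOF. Write $m=m(C)$, $\mu=\mu_C$ and $t=1+\theta$. If $m=0$, the given plan will do. Otherwise take $(B,k,u/t)$ from Lemma 5.2 with $\mu u\le(1+\theta/4)m$. Let $\beta,\beta'\in(0,1)$ be such that $N\varphi\le\beta\varphi$ on $C$ and $Nu\le\beta'u$ on $B$. The mass which leaves $B$ without meeting $G$ is described by

$$\rho=\sum_{n\ge0}N_{B\setminus G}^n1_{S\setminus B}.$$

We have $\rho=1$ off $B$, $\rho=0$ on $G$, and $\rho=N\rho$ on $B\setminus G$. By Lemma 5.1(b),

$$0\le\rho\le\psi_B\le u/t. \tag{5.5}$$

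*Case 1: $\mu\rho\le m/2$.* Put $z=\psi_B-(1-\alpha)u-\alpha\rho$. Off $B$ we have $z=(1-\alpha)(1-t)\le0$. On $G$ we have $z\le0$, because

$$\psi_B\le\psi_C\le(1-\alpha)\varphi\le(1-\alpha)u$$

there. On $B\setminus G$ we have $z\le Nz$. So $z\le0$ everywhere, by Lemma 5.1(a) for the plan $(B,k,u/t)$. By Lemma 5.1(c),

$$m(B)=\mu\psi_B\le(1-\alpha)\Big(1+\frac\theta4\Big)m+\frac\alpha2m\le\Big(1-\frac\alpha2+\frac\theta4\Big)m\le\Big(1-\frac\alpha4\Big)m .$$

Thus the extension $(B,k,u/t)$ satisfies (i).

*Case 2: $\mu\rho>m/2$.* Put $y=u-\theta\rho$. By (5.5), $y\ge u-\theta u/t=u/t\ge\varphi/t$. Moreover $y=1$ off $B$, and $y=u\ge\varphi$ on $G$. Since $N\rho\ge\rho$ on all of $B$,

$$Ny\le\beta'u-\theta\rho\le\beta'y\quad\text{on }B .$$

Put $\varphi'=\min\{\varphi,y\}$ and $C'=C\cup\{y<1\}$. Then $C\subset C'\subset B$, and we restrict $k$ from $B$ to $C'$. Off $C'$ we have $\varphi'=1$. On $C$ we have

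$$N\varphi'\le\min\{\beta\varphi,\beta'y\}\le\max\{\beta,\beta'\}\varphi' .$$

On $C'\setminus C$ we have $\varphi'=y$, and so $N\varphi'\le Ny\le\beta'\varphi'$. Hence $(C',k,\varphi')$ is a plan extending the given one. It satisfies $\varphi'\ge\varphi/t$ on $S$ and $\varphi'=\varphi$ on $G$. Finally, by Lemma 5.1(b) and (c),

$$m(C')=\mu\psi_{C'}\le\mu\varphi'\le\mu y\le\Big(1+\frac\theta4\Big)m-\frac\theta2m=\Big(1-\frac\theta4\Big)m .$$

Thus (ii) holds. $\square$

LEMMA 5.4. *Let $(G,k,\varphi_0)$ be a plan and $0<\eta<1$. There is an extension $(C,k,\varphi)$ such that*

$$m(C)\le e^{-1/4}m(G),\qquad \varphi\ge(1-\eta)\varphi_0\ \text{ on }G,\qquad \varphi\ge e^{-2}\ \text{ off }G .$$

PROOF. Let $\beta$ be the constant in (5.2) for the given plan, and put $\alpha=(1-\beta)/2$. We may assume that $\eta\le\alpha$. Choose integers $n_1\ge1/\alpha$ and $n_2\ge n_1/\eta$, and put $\theta=1/n_2$. Then $\theta\le\alpha$ and $n_1\theta\le\eta$.

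Starting from the given plan, apply Lemma 5.3 repeatedly, always with the same $G$, $\alpha$ and $\theta$. Label each step (i) or (ii) according to an alternative which holds for it. Stop as soon as there have been $n_1$ steps labelled (i) or $n_2$ steps labelled (ii).

We check that every step is permitted. Any plan $(C,k,\varphi)$ reached in this way has been obtained with at most $n_1$ steps labelled (i), and the other steps do not change $\varphi$ on $G$. Hence

$$\varphi\ge(1+\theta)^{-n_1}\varphi_0\ge(1-\eta)\varphi_0\ge(1-\alpha)\varphi_0\quad\text{on }G. \tag{5.6}$$

By Lemma 5.1 it follows that, on $G$,

$$\psi_C\le\psi_G\le(1-2\alpha)\varphi_0\le(1-\alpha)^2\varphi_0\le(1-\alpha)\varphi .$$

This is (5.4).

The final plan satisfies (5.6). There are at most $n_1+n_2\le2n_2$ steps, and $\varphi_0=1$ off $G$, so $\varphi\ge(1+1/n_2)^{-2n_2}\ge e^{-2}$ off $G$. No step increases $m$. Therefore

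$$m(C)\le\max\big\{(1-\alpha/4)^{n_1},(1-\theta/4)^{n_2}\big\}\,m(G)\le e^{-1/4}m(G).\qquad\square$$

PROOF OF THEOREM 5.1. Start from the plan with $C_0=\emptyset$ and $\varphi_0=1$. Obtain $(C_{n+1},k,\varphi_{n+1})$ from $(C_n,k,\varphi_n)$ by Lemma 5.4 with $\eta=2^{-n-2}$. Then $m(C_n)\le e^{-n/4}$ and, by induction,

$$\inf\varphi_n\ge e^{-2}\prod_{i=0}^{n-1}(1-2^{-i-2})\ge\frac{e^{-2}}2>\frac1{16}.$$

The selections are consistent, so they define $k$ on $\bigcup_nC_n$. At each remaining state $s$, let $k(s)$ be the least $j$ with $s\in D_j$.

Let $z\in M(S)$ satisfy $z\le\max\{1,Nz\}$, and put

$$z_n=z-16\varphi_n-\|z\|\psi_{C_n}.$$

Off $C_n$ we have $z_n\le0$. At a point of $C_n$ where $z\le1$ we also have $z_n\le0$. At every other point of $C_n$ we have $z\le Nz$, and hence $z_n\le Nz_n$. By Lemma 5.1(a), $z_n\le0$ everywhere. Since $\varphi_n\le1$, it follows that

$$p(z-16)^+\le\|z\|\,m(C_n)\to0\qquad(n\to\infty).\qquad\square$$

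## 6. Stationary policies.

To apply Theorem 5.1 we approximate $w_\pi$ by functions which one step of the process raises by a fixed amount, wherever they exceed $v_0$. We do this by charging a small fee per stage, which plays the part of the approximation by discounting in [3].

LEMMA 6.1. *Assume* (I)–(IV), *and let $\pi=\{f_1,f_2,\dots\}$ be a Markov policy. There are $u_j\in M(S)$ and $\pi$-generated decision functions $\sigma_j$, $j\ge1$, such that $v_0\le u_j\le w_\pi$, $u_j\to w_\pi$ pointwise, and*

$$T_{\sigma_j}u_j\ge u_j+j^{-2}\quad\text{on }\{u_j>v_0\}. \tag{6.1}$$

PROOF. Put $w_n=U_\pi^nv_0$ and

$$u_j=\max_{0\le n\le j}\,(w_n-2nj^{-2}).$$

Then $v_0\le u_j\le w_\pi$ and $u_j\ge w_j-2/j$, so $u_j\to w_\pi$. If $u_j(s)>v_0(s)$, the maximum at $s$ is attained for some $n\ge1$. By (I) and (II),

$$U_\pi u_j(s)\ge U_\pi\big(w_{n-1}-2(n-1)j^{-2}\big)(s)\ge w_n(s)-2(n-1)j^{-2}=u_j(s)+2j^{-2}.$$

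At such a state let $\sigma_j(s)=f_i(s)$ for the least $i$ with $T_{f_i}u_j(s)\ge u_j(s)+j^{-2}$. Elsewhere let $\sigma_j=f_1$. $\square$

THEOREM 6.1. *Let Assumptions* (I)–(IV) *hold, and let $\varepsilon>0$.*

(a) *For every Markov policy $\pi$ and every $p\in P(S)$ there is a $\pi$-generated $f$ with $p\{I(f^{(\infty)})\ge w_\pi-\varepsilon\}=1$. In particular, $w_\pi$ is the optimal return among $\pi$-generated policies.*

(b) *For every $p\in P(S)$ there is a strongly $(p,\varepsilon)$-optimal stationary policy.*

(c) *If $S$ is countable, there is an $\varepsilon$-optimal stationary policy.*

(d) *If $A$ is countable and all the measures $q(\cdot|s,a)$ are absolutely continuous with respect to one $p\in P(S)$, there is an $\varepsilon$-optimal stationary policy.*

PROOF. (a) Put $\delta=\varepsilon/5$ and $w=w_\pi$. With $u_j,\sigma_j$ from Lemma 6.1 and $Q$ from Lemma 4.1, define

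$$d_j=w-u_j,\qquad D_j=\{d_j\le\delta\},\qquad \chi_j=2^{\min\{d_j,\delta\}/\delta},\qquad \beta_j=2^{-1/(j^2\delta)},$$

$$N_j(ds'|s)=\beta_j\,\frac{\chi_j(s)}{\chi_j(s')}\,Q(ds'|s,\sigma_j(s))\qquad(s\in D_j).$$

Since $Q$ is a probability kernel, $N_j\chi_j=\beta_j\chi_j$ on $D_j$. Since $0\le d_j\to0$, the other conditions in (5.1) hold too. Let $k$ be the selection given by Theorem 5.1, and put

$$f(s)=\sigma_{k(s)}(s).$$

This is a $\pi$-generated decision function. Write

$$I=I(f^{(\infty)}),\qquad d=w-I,\qquad z=\tfrac12\cdot2^{\max\{d,\delta\}/\delta}.$$

By (IV), $z\in M(S)$. We claim that $z\le\max\{1,Nz\}$.

Fix $s$ and let $j=k(s)$, so that $d_j(s)\le\delta$. If $d(s)\le\delta$, then $z(s)=1$. If $d(s)>\delta$, then

$$u_j(s)\ge w(s)-\delta>I(s)\ge v_0(s),$$

so (6.1) applies at $s$. Write $Q_s=Q(\cdot|s,f(s))$. By (4.2), (4.1) and (6.1),

$$\begin{aligned}d(s)=w(s)-T_fI(s)&\le w(s)-T_fu_j(s)+\int(u_j-I)^+\,dQ_s\\ &\le d_j(s)-j^{-2}+\int(d-d_j)^+\,dQ_s\\ &\le d_j(s)-j^{-2}+\int\big[\max\{d,\delta\}-\min\{d_j,\delta\}\big]\,dQ_s .\end{aligned}$$

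Apply the increasing convex function $x\mapsto2^{x/\delta}$ to both sides. Jensen's inequality gives

$$2z(s)\le\beta_j\chi_j(s)\int\frac{2z}{\chi_j}\,dQ_s=2N_jz(s),$$

which proves the claim.

By Theorem 5.1, $z\le16$ $p$-almost everywhere. Hence $d\le5\delta=\varepsilon$ $p$-almost everywhere. The last assertion of (a) follows by taking point masses for $p$ and using Lemma 4.2.

(b) Apply (a) to the Markov policy of Theorem 4.1(b).

(c) Apply (b) to a $p$ which gives positive mass to every state.

(d) Since $A$ is countable, $v^*=\lim_nU^nv_0$ is Borel. By (b) there is an $f$ such that the Borel set $E=\{I(f^{(\infty)})<v^*-\varepsilon/2\}$ is $p$-null. Enumerate $A$. Let $f'=f$ off $E$, and for $s\in E$ let $f'(s)$ be the first action with $T_av^*(s)\ge v^*(s)-\varepsilon/2$. Such an action exists by Theorem 4.1(a).

The set $E$ is null for every $q(\cdot|s,a)$ and every $Q(\cdot|s,a)$. By induction, $T_{f'}^nv_0=T_f^nv_0$ off $E$. Thus the return $I'$ of $f'^{(\infty)}$ satisfies $I'\ge v^*-\varepsilon/2$ off $E$. For $s\in E$, (4.2) and (4.1) give

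$$I'(s)=T_{f'}I'(s)\ge T_{f'}v^*(s)-\varepsilon/2\ge v^*(s)-\varepsilon .\qquad\square$$

By Example 1, part (b) contains Theorem 6.5(b) of [1]. A change of scale also covers certain unbounded returns. In the next statement (I)–(IV) and the boundedness of $T_au$ are not assumed. The returns are defined by (3.1) with $v_0=0$, all integrands being nonnegative.

COROLLARY. *Suppose that $g(s,a,s',0)\ge0$ and that*

$$0\le g(s,a,s',x)-g(s,a,s',y)\le L(s,a,s')(x-y)\qquad(x\ge y)$$

*for a finite Borel function $L$. Let $W:S\to[0,\infty)$ be a Borel function such that $v^*\le W$ and*

$$\int L(s,a,s')W(s')\,q(ds'|s,a)\le W(s)\qquad\text{for all }s,a .$$

*Then for every $p\in P(S)$ and $\varepsilon>0$ there is a stationary policy with $p\{I(f^{(\infty)})\ge v^*-\varepsilon W\}=1$.*

PROOF. Put $g'(s,a,s',x)=g(s,a,s',W(s')x)/W(s)$ if $W(s)>0$, and $g'=0$ if $W(s)=0$. Since $0\le T_a0\le W$, the function $g'$, with terminal reward $0$, satisfies the requirements of Section 3 and Assumptions (I)–(III).

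Let $J'_m$ be the functions (3.1) for $g'$. We check by backward induction that $J_m(h_m)=W(s_m)J'_m(h_m)$. If $W(s_m)>0$, the induction step is the definition of $g'$. If $W(s_m)=0$, the inner integral in (3.1) lies between $0$ and

$$T_a0(s_m)+\|J'_{m+1}\|\int L(s_m,a,s')W(s')\,q(ds'|s_m,a)=0 .$$

So the returns for $g$ are $W$ times those for $g'$. The latter are at most $1$ where $W>0$ and vanish where $W=0$, which gives (IV). Now apply Theorem 6.1(b) to $g'$. $\square$

For $g=r+x$ with $r\ge0$ and with $v^*$ finite and Borel, the optimality equation of positive dynamic programming allows $L=1$ and $W=v^*$. The Corollary then gives the bound $I(f^{(\infty)})\ge(1-\varepsilon)v^*$ of Ornstein and Frid, $p$-almost everywhere.

## 7. Counterexamples.

We first show that the coefficient in (II) cannot be increased, and that neither (III) nor (IV) can be omitted.

EXAMPLE 5. (Coefficient greater than one) Fix $K>1$. Let $S=\{0,1,2,\dots\}$, $A=\{1,2,\dots\}$ and $v_0=0$. The state $0$ is absorbing, and there $g=1-1/a$. From $n\ge1$ the system moves to $n-1$ under every action, with $g=\max\{0,1-K(1-x)\}$. Then (I), (III) and (IV) hold, and the Lipschitz coefficient is $K$.

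A stationary policy which uses the action $a$ at $0$ has return $\max\{0,1-K^n/a\}$ at $n$. Hence $v^*=1$ everywhere, while every stationary policy has return $0$ at all large $n$. If $p$ charges every state and $\varepsilon<1$, no stationary policy is $(p,\varepsilon)$-optimal.

EXAMPLE 6. (Absence of positivity) This example is of a type familiar from negative dynamic programming [15]. Let $S$ be one point, $A=\{1,2,\dots\}$, $g=\max\{x-1/a,-1\}$ and $v_0=0$. Then (I), (II) and (IV) hold, and the returns $I_n(\pi)$ decrease to a limit. Every stationary policy has return $-1$. A sequence of actions $a_n$ with $\sum1/a_n<1$ has return $-\sum1/a_n$, so $v^*=0$.

EXAMPLE 7. (Increasing ceilings) Let $0<c_0<c_1<\cdots$, $S=\{1,2,\dots\}$, $A=\{1,2\}$ and $v_0=0$. Both actions move the system from $n$ to $n+1$. At $n$, let $g=c_{n-1}$ under action $1$ and $g=\min\{x,c_n\}$ under action $2$.

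The policy which uses action $2$ once and then action $1$ is optimal, and $v^*(n)=c_n$. Started at $n$, it moves with certainty to $n+1$, where its continuation falls short of $v^*$ by $c_{n+1}-c_n$. A stationary policy either never uses action $1$ and has return $0$, or has return $c_{n-1}$ at some state $n$.

Take $c_n=2^n$. Then $v^*$ is finite, but every stationary policy obtains at most $v^*/2$ at some state. The same is true if the reward $c_{n-1}$ is paid in unit instalments along additional states, with $g=1+x$, ending at an absorbing state with $g=0$. In that form the process meets every requirement of Section 3 except (IV). So finiteness of $v^*$ cannot replace (IV), even if only a relative error is asked for. This differs from the additive case [4].

Take instead a bounded sequence $c_n$. Then (I)–(IV) hold, there are only two actions, and an optimal policy exists, but no stationary policy is optimal. Thus $\varepsilon$ cannot be replaced by $0$ in Theorem 6.1, even when an optimal policy exists. This differs from both the contractive case [1, Theorems 6.5(c) and 6.6(ii)] and the additive positive case [13].

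Two further limits are known. The exceptional null set in Theorem 6.1(b) cannot be removed in general, even for additive rewards, by the Borel gambling problem of Blackwell and Ramakrishnan [14]. Also, the one-stage operators of the countable games in [10] and [11] are monotone and nonexpansive, with nonnegative bounded returns, yet for small $\varepsilon$ the maximizer has no stationary strategy which is $\varepsilon$-optimal at all states. So the integral form of $T_a$, which yields (4.1), cannot simply be discarded.

## References

[1] N. Furukawa and S. Iwamoto, *Markovian decision processes with recursive reward functions,* Bull. Math. Statist., **15**, no. 3/4 (1973), 79–91.

[2] D. Blackwell, *Discounted dynamic programming,* Ann. Math. Statist., **36** (1965), 226–235.

[3] D. Blackwell, *Positive dynamic programming,* Proc. Fifth Berkeley Sympos. Math. Statist. and Probability, Vol. I, Univ. California Press (1967), 415–418.

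[4] D. Ornstein, *On the existence of stationary optimal strategies,* Proc. Amer. Math. Soc., **20** (1969), 563–569.

[5] E. B. Frid, *On a problem of D. Blackwell from the theory of dynamic programming,* Theory Probab. Appl., **15** (1970), 719–722.

[6] D. P. Bertsekas, *Monotone mappings with application in dynamic programming,* SIAM J. Control Optim., **15** (1977), 438–464.

[7] N. Bäuerle, A. Jaśkiewicz and A. S. Nowak, *Stochastic dynamic programming with non-linear discounting,* Appl. Math. Optim., **84** (2021), 2819–2848.

[8] C. Peng, J. Stachurski and C.-H. Yeh, *A general theory of dynamic programming under long run discount conditions,* arXiv:2612.38181 (2026).

[9] C. Peng, J. Stachurski and J. Yang, *Dynamic programming without contractivity,* arXiv:2606.12777 (2026).

[10] A. S. Nowak and T. E. S. Raghavan, *Positive stochastic games and a theorem of Ornstein,* in Stochastic Games and Related Topics, Kluwer (1991), 127–134.

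[11] S. Kiefer, R. Mayr, M. Shirmohammadi and P. Totzke, *Strategy complexity of reachability in countable stochastic 2-player games,* arXiv:2203.12024 (2022).

[12] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case,* Academic Press, New York (1978).

[13] M. Orkin, *On stationary policies—the general case,* Ann. Statist., **2** (1974), 219–222.

[14] D. Blackwell and S. Ramakrishnan, *Stationary plans need not be uniformly adequate for leavable, Borel gambling problems,* Proc. Amer. Math. Soc., **102** (1988), 1024–1027.

[15] R. E. Strauch, *Negative dynamic programming,* Ann. Math. Statist., **37** (1966), 871–890.
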